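\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\step}[1]{\medskip\noindent\underline{\textbf{\emph{#1:}}}}

\begin{document}
\title{The Worst-Case Throughput Loss of a Full-duplex Relay in Random Access with Multi-Packet Reception}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how much aggregate throughput can be lost by the full-duplex relaying protocol of Pappas, Kountouris, Ephremides and Traganitis. In this protocol, saturated random access users are helped by one buffered relay, which stores every packet that it decodes and the destination misses. Links are Rayleigh faded with arbitrary mean gains, both receivers use the SINR threshold $\gamma$, and the relay queue is required to be stable. Let $C(\gamma)=\max_{k\in\mathbb{N}}k(1+\gamma)^{1-k}$. First, the worst-case factor by which control of the relay's admissions and transmission times improves on the protocol is exactly $\max\{C(\gamma),1+\gamma\}$. Second, we study the worst-case ratio of half-duplex to full-duplex throughput when both modes use the same access probabilities. For symmetric users we find it at every threshold; it equals $1+\gamma/2$ for $\gamma\ge 1/2$. For arbitrary users it is asymptotic to $1/(e\gamma)$ as $\gamma\to0$ and to $\gamma$ as $\gamma\to\infty$. Third, suppose that the relay is at least as strong as every user at the destination, and that the individual access probabilities are optimized separately for each mode. The worst-case ratio is then exactly $\max\{C(\gamma),2\gamma/(1+\gamma)\}$, so in this setting full duplex is guaranteed to be no worse than half duplex if and only if $\gamma=1$. All these worst cases are approached with perfect self-interference cancellation.
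\end{abstract}

\section{Introduction}
\label{sec:intro}
A full-duplex relay can receive while it transmits, and residual self-interference is usually regarded as the price of this ability. In a random access network there is a second price, which cancellation does not remove. The relay's transmissions destroy packets that would have reached the destination directly. A full-duplex relay overhears those packets, stores them, and must transmit again in order to deliver them. A half-duplex relay does not hear them and so cannot enter this loop. In this work, we ask how much throughput the loop can cost and how the answer depends on the decoding threshold.

\subsection{Related Work}
The model that we study was introduced in~\cite{ITW} and developed in~\cite{PKET}, where the stability condition, the throughput and the delay were derived for two users and for $n$ symmetric users. The numerical study in~\cite{PKET} shows that near-perfect cancellation can be worse than half-duplex operation at the signal-to-interference-plus-noise ratio (SINR) threshold $\gamma=0.2$. The effect is attributed there to instability of the relay queue at small thresholds, and gains are reported for the larger thresholds that were tested. Avgouleas et al.~\cite{APYA} improved the protocol by switching the relay's receiver and transmitter on at random, and optimized the switching probabilities numerically. These papers are the closest to ours. They do not bound the loss or the possible improvement over all networks, and we know of no later work that does.

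Half duplex is known to win for other reasons in other models. These include residual self-interference in relay links~\cite{RWW,SGE} and in large Aloha networks~\cite{Munari}, and the use of a buffer that the full-duplex relay lacks~\cite{ZS}. Our examples have no self-interference, and both relays have a buffer.

For a single receiver, the number of captured packets is analyzed in~\cite{ZZ}, and the throughput of equal-power Rayleigh faded users is optimized in~\cite{LD}. The choice between one and several power levels is studied in~\cite{LKZ,LE}. The function $C(\gamma)$ is the familiar optimum for equal powers. We need the auxiliary fact that unequal powers do not exceed it, and we prove this to keep the paper self-contained.

\subsection{Contribution}
We keep the model of~\cite{PKET}, with one relay, saturated users, Rayleigh fading and a common threshold. We compute suprema of ratios of aggregate throughputs over networks whose relay queue is stable.
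\begin{itemize}
\item With the powers and the users' access probabilities fixed, no causal control of the relay improves on the protocol of~\cite{PKET} by more than the factor $\max\{C(\gamma),1+\gamma\}$. This is tight for every $\gamma$. The main tool is a sharp bound on the damage that one additional transmitter can do to a multi-packet receiver.
\item For symmetric users, we find the exact worst-case ratio of half-duplex to full-duplex throughput at the same access probability. It is at least $5/4$ at every threshold and grows linearly in $\gamma$. Thus the loss observed in~\cite{PKET} requires neither a small threshold nor an unstable queue. For asymmetric users we find the sharp asymptotics as $\gamma\to0$ and $\gamma\to\infty$, but not the exact value at a fixed $\gamma$.
\item For a relay that is at least as strong as every user at the destination, we find the exact worst-case ratio after the individual access probabilities have been optimized for each mode. It equals one only at $\gamma=1$.
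\end{itemize}

Section~\ref{sec:model} gives the model, and Section~\ref{sec:dest} states three inequalities for the destination. Fixed and optimized access probabilities are treated in Sections~\ref{sec:fixed} and~\ref{sec:tuned}. Section~\ref{sec:num} gives numerical values, and Section~\ref{sec:concl} contains our conclusions. The proofs are in the appendices.

\section{System Model}
\label{sec:model}
\subsection{Network Model}
There are $n$ saturated users, a relay indexed by $0$, and a destination. Time is slotted. In each slot, user $i$ transmits with probability $q_i$, independently of everything else. We write $\mathbf q=(q_1,\dots,q_n)\ne\mathbf 0$, and $U$ denotes the random set of transmitting users. A packet that is decoded by the relay and missed by the destination joins the relay queue. When this queue is not empty, the relay transmits with probability $q_0$. Acknowledgements are immediate and reliable. Throughput always means the aggregate number of packets delivered to the destination per slot.

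\subsection{Physical Layer Model}
Received powers are exponentially distributed and independent across links and slots. A receiver decodes every packet whose SINR is at least $\gamma>0$. At the destination, node $i$ has mean received power $p_i>0$ and the noise power is $\eta\ge0$. When the set $S$ transmits, the success probability of $i\in S$ and the mean number of decoded packets are
\begin{equation}\label{eq:P}
P_i(S)=e^{-\gamma\eta/p_i}\prod_{j\in S\setminus\{i\}}\frac{1}{1+\gamma p_j/p_i},\qquad F(S)=\sum_{i\in S}P_i(S),
\end{equation}
as in~\cite[Eq.~(1)]{PKET}. The success probability $P'_i(U)$ at a silent relay has the same form, with parameters $p'_i>0$ and $\eta'\ge0$. The mean powers are otherwise unrestricted.

While the relay transmits, $P'_i(U)$ is multiplied by a factor $c_i$. For a full-duplex relay, $c_i\in(0,1]$. In~\cite{PKET}, $c_i=(1+\gamma r(i,0)^{\alpha}g)^{-1}$, where $r(i,0)^\alpha$ is the path loss and $g$ is the self-interference coefficient. Perfect cancellation means $c_i=1$, and a half-duplex relay has $c_i=0$. The users are \emph{symmetric} if $q_i,p_i,p'_i,c_i$ do not depend on $i\ge1$.

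Throughout the paper, $k$ is a positive integer and
\begin{equation}
t=\frac{\gamma}{1+\gamma},\qquad \delta_k=(1+\gamma)^{1-k},\qquad C=C(\gamma)=\max_{k\ge1}k\delta_k .
\end{equation}
Comparing consecutive terms shows that the maximum is attained at $k=\lceil1/\gamma\rceil$. Hence $C=1$ for $\gamma\ge1$, $C>1$ for $\gamma<1$, and $C\sim1/(e\gamma)$ as $\gamma\to0$.

\subsection{Queue Stability}
The throughput is determined by five averages:
\begin{equation}\label{eq:five}
\begin{gathered}
d=\E F(U),\qquad m=\E F(U\cup\{0\}),\qquad s=\E P_0(U\cup\{0\}),\\
a=\E\sum_{i\in U}P'_i(U)\bigl(1-P_i(U)\bigr),\qquad
b=\E\sum_{i\in U}c_iP'_i(U)\bigl(1-P_i(U\cup\{0\})\bigr).
\end{gathered}
\end{equation}
On average, a slot in which the relay is silent delivers $d$ packets and adds $a$ packets to the queue. A slot in which it transmits delivers $m$ packets, of which $s$ come from the queue, and adds $b$ packets to the queue.

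The stability condition of~\cite{PKET} is that a nonempty queue has negative drift, that is, $(1-q_0)a+q_0b<q_0s$. Some $q_0\le1$ satisfies it if and only if $b<s$.

\begin{definition}
A network is \emph{stable} if $b<s$. In a stable network, $q_0$ is taken to be any value that satisfies the drift condition.
\end{definition}

The queue then has a steady state by Foster's criterion. If $x$ is the steady-state probability that the relay transmits, flow balance gives $(1-x)a+xb=xs$, and the throughput is $(1-x)d+xm$. For a half-duplex relay $b$ is replaced by zero, so stability is automatic. The full-duplex and half-duplex throughputs are therefore
\begin{equation}\label{eq:T}
\begin{aligned}
T_F&=(1-x_F)d+x_Fm,&\qquad x_F&=\frac{a}{a+s-b},\\
T_H&=(1-x_H)d+x_Hm,& x_H&=\frac{a}{a+s}.
\end{aligned}
\end{equation}
These are the throughput formulas of~\cite{PKET}, written for arbitrary users. As observed there, they do not depend on $q_0$. Subtracting them gives
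\begin{equation}\label{eq:diff}
T_H-T_F=(d-m)\,\frac{a}{a+s-b}\cdot\frac{b}{a+s}.
\end{equation}

\emph{Note:} Only expectations enter~(\ref{eq:T}). We do not assume that different packets at the same receiver are decoded independently.

\section{Performance Analysis for the Destination}
\label{sec:dest}
By~(\ref{eq:diff}), full duplex can lose only when a relay transmission lowers the mean number of deliveries in a slot. We therefore first study how $F(S)$ changes with $S$. A \emph{strongest} member of $S$ is one with the largest $p_i$.

\begin{thm}\label{thm:dest}
The following hold for every finite set $S$, all mean powers and every noise power.
\begin{itemize}
\item[(i)] $F(S)\le C$.
\item[(ii)] If $S'\subseteq S$ contains a strongest member of $S$, then $F(S)\le C\,F(S')$.
\item[(iii)] If $0\notin S$, then $F(S)\le R\,F(S\cup\{0\})$, where
\begin{equation}
R=R(\gamma)=\max\{C(\gamma),\,1+\gamma\}.
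\end{equation}
\end{itemize}
\end{thm}
\begin{proof}
See Appendix~\ref{app:dest}.
\end{proof}

The two terms of $R$ describe two kinds of damage. A very strong transmitter replaces up to $C$ deliveries by its own single packet. A transmitter that joins a large group of its own strength divides every success probability by $1+\gamma$. Part (iii) says that no choice of powers and noise does more damage than the worse of these.

\section{Throughput Analysis for Fixed Access Probabilities}
\label{sec:fixed}
We now compare the full-duplex protocol with the best controlled relay, and then with the half-duplex relay. In this section the access probabilities are the same on both sides of each comparison.

\subsection{The Gain from Relay Control}
A \emph{control policy} decides at the start of each slot whether the relay sends a stored packet. It may use the entire past and private randomness. It may also refuse any decoded packet, which then stays with its source. The powers and $\mathbf q$ are fixed. Half-duplex operation and the on/off rules of~\cite{APYA} are examples. The throughput of a policy is the upper limit of its expected deliveries per slot, starting from an empty queue. Let $T_{\rm opt}$ be the supremum over all policies.

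\begin{thm}\label{thm:control}
For every $\gamma>0$, the following hold.
\begin{itemize}
\item[(i)] Every stable network has $T_{\rm opt}=\max\{d,T_F\}$.
\item[(ii)] The supremum of $T_{\rm opt}/T_F$ over stable networks is $R(\gamma)$. It is approached with symmetric users, perfect cancellation and $p_0>p_1$.
\end{itemize}
\end{thm}
\begin{proof}
See Appendix~\ref{app:control}.
\end{proof}

Since $d$ is the throughput without a relay, $R$ is also the worst-case loss caused by installing the relay. We have $C\le 1+\gamma$ exactly when $k^{1/k}\le1+\gamma$ for all $k$. Hence $R=1+\gamma$ if and only if $\gamma\ge3^{1/3}-1$.

\subsection{Half versus Full Duplex: Symmetric $n$-user Case}
Let $L_s(\gamma)$ be the supremum of $T_H/T_F$ over stable networks with any number of symmetric users.

\begin{thm}\label{thm:sym}
The worst-case ratio for symmetric users has the following properties.
\begin{itemize}
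\item[(i)] For every $\gamma>0$,
\begin{equation}\label{eq:Ls}
L_s(\gamma)=\max\left\{1+\frac\gamma2,\ \max_{k\ge1}\frac{1+(k-1)\delta_k}{2-\delta_k}\right\}.
\end{equation}
It is approached with perfect cancellation and $p_0>p_1$.
\item[(ii)] $L_s(\gamma)=1+\gamma/2$ for $\gamma\ge1/2$, and $L_s(\gamma)>5/4$ for $\gamma<1/2$.
\end{itemize}
\end{thm}
\begin{proof}
See Appendix~\ref{app:sym}.
\end{proof}

\emph{Note:} The condition $p_0>p_1$ is the assumption $\beta>1$ of~\cite{PKET}. Our examples satisfy it, and our upper bounds do not need it.

\subsection{Half versus Full Duplex: Asymmetric Case}
Let $L(\gamma)$ be the supremum of $T_H/T_F$ over all stable networks. At extreme thresholds, merely closing the relay's receiver while it transmits can yield almost the whole factor of Theorem~\ref{thm:control}.

\begin{thm}\label{thm:asym}
The worst-case ratio for arbitrary users has the following properties.
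\begin{itemize}
\item[(i)] $L_s(\gamma)\le L(\gamma)\le R(\gamma)$ for every $\gamma>0$.
\item[(ii)] As $\gamma\to0$, $L(\gamma)\ge\bigl(1-O(\sqrt\gamma)\bigr)C(\gamma)$. Hence $L(\gamma)\sim1/(e\gamma)$.
\item[(iii)] As $\gamma\to\infty$, $L(\gamma)\ge\gamma-O(\sqrt{\gamma\ln\gamma})$, already with two users. Hence $L(\gamma)\sim\gamma$.
\end{itemize}
The lower bounds hold with perfect cancellation.
\end{thm}
\begin{proof}
See Appendix~\ref{app:asym}.
\end{proof}

Thus asymmetry asymptotically doubles the worst case at large thresholds. In the example for (iii), the relay is weaker than the users at the destination.

\section{Throughput Analysis for Optimized Access Probabilities}
\label{sec:tuned}
The losses in the previous section might be blamed on a poor choice of $\mathbf q$. We now fix the channels and let each mode choose its own vector $\mathbf q$, whose entries need not be equal:
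\begin{equation}
T_H^*=\sup_{\mathbf q}T_H(\mathbf q),\qquad T_F^*=\sup_{\mathbf q:\ b(\mathbf q)<s(\mathbf q)}T_F(\mathbf q).
\end{equation}

\begin{thm}\label{thm:tuned}
For every $\gamma>0$, the supremum of $T_H^*/T_F^*$ over all networks with $p_0\ge\max_{i\ge1}p_i$ is
\begin{equation}
M(\gamma)=\max\left\{C(\gamma),\frac{2\gamma}{1+\gamma}\right\}.
\end{equation}
It is approached with perfect cancellation. In particular, $T_F^*\ge T_H^*$ holds in all these networks if and only if $\gamma=1$.
\end{thm}
\begin{proof}
See Appendix~\ref{app:tuned}.
\end{proof}

For such relays, optimization reduces the loss at large thresholds from order $\gamma$ to less than two. At small thresholds the loss remains of order $1/\gamma$.

\begin{remark}
A full-duplex relay that may refuse packets can imitate a half-duplex relay. Our results therefore measure the cost of the rule that every overheard packet missed by the destination is accepted. They are not limits of full-duplex hardware.
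\end{remark}

\section{Numerical Results}
\label{sec:num}
Table~\ref{tab} evaluates the three exact formulas, including at the thresholds $0.2$, $0.6$, $1.2$ and $2.5$ used in~\cite{PKET}. The value $M$ can exceed $L_s$ even for identical channels, because the best access probabilities for half duplex may be unstable under full duplex.

\begin{table}[h]
\centering
\caption{Worst-case throughput ratios}
\label{tab}
\begin{tabular}{l|ccccccc}
$\gamma$ & 0.2 & 0.5 & 0.6 & 1 & 1.2 & 2.5 & 10\\ \hline
$R(\gamma)$ & 2.41 & 1.50 & 1.60 & 2.00 & 2.20 & 3.50 & 11.00\\
$L_s(\gamma)$ & 1.93 & 1.25 & 1.30 & 1.50 & 1.60 & 2.25 & 6.00\\
$M(\gamma)$ & 2.41 & 1.33 & 1.25 & 1.00 & 1.09 & 1.43 & 1.82
\end{tabular}
\end{table}

The extremal sequences for Section~\ref{sec:fixed} approach the stability boundary, and several of our examples have vanishing throughput. However, a large loss also occurs on a good link. Take $\gamma=10$, one user with $q_1=1$, $p_0=p_1$, perfect cancellation and $d=0.99$. Let $\rho$ be the success probability from the user to the relay. Then $s=0.09$, $m=0.18$, $a=0.01\rho$ and $b=0.91\rho$. At $\rho=0.0988$ the network is stable, with $T_H\approx0.981$ and $T_F\approx0.249$. For every $\rho\ge0.1$, a full-duplex relay with $q_0=1$ saturates and the throughput is $0.18$, whereas $T_H\ge0.909$.

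\section{Conclusions}
\label{sec:concl}
In this paper, we bounded the throughput lost by the full-duplex protocol of~\cite{PKET} under Rayleigh fading with a common threshold. We obtained the exact worst case in three comparisons: against the best relay control, against half duplex with symmetric users, and against half duplex with optimized access probabilities when the relay is a strongest node at the destination. With fixed access probabilities, the loss is unbounded at both small and large thresholds, even with perfect cancellation and a stable queue.

The exact value of $L(\gamma)$ at a fixed threshold remains open. Other directions are the worst case under a bound on the mean delay, and the analogue of Theorem~\ref{thm:tuned} under fairness constraints.

\appendices

\section{Proof of Theorem~\ref{thm:dest}}
\label{app:dest}

\step{Part (i), reduction to a maximizer}
Noise only lowers $F$, so let $\eta=0$. If $\gamma\ge1$, then almost surely at most one packet is decoded, and $F\le1=C$. Assume $\gamma<1$.

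For $N$ transmitters, normalize $\sum_jp_j=1$. If $p_i\to0$, then $P_i\to0$ and $i$ ceases to interfere. Thus $F$ extends continuously to the closed simplex, where zero power means absence, and it attains its maximum there. Consider a maximizer with $n$ positive powers. Deleting transmitter $k$ multiplies every other $P_j$ by $1+\gamma p_k/p_j$, and it cannot increase $F$. Hence
\begin{equation}\label{eq:del}
\frac{P_k}{p_k}\ge\gamma\sum_{j\ne k}\frac{P_j}{p_j}.
\end{equation}
Summing over $k$ gives $(n-1)\gamma\le1$. The maximum is therefore constant for large $N$, so there is a maximizer over all numbers of transmitters. It suffices to show that $F\le n\delta_n$ at this maximizer. This is clear for $n=1$.

\step{Part (i), two or three transmitters}
For $n=2$ and power ratio $r$,
\begin{equation}\label{eq:two}
F=\frac1{1+\gamma r}+\frac1{1+\gamma/r}=1+\frac{1-\gamma^2}{1+\gamma^2+\gamma(r+1/r)},
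\end{equation}
which is largest at $r=1$.

For $n=3$ we have $\gamma\le1/2$. Let $[ijl]$ denote the sum of the distinct monomials obtained by permuting the variables in $p_1^ip_2^jp_3^l$, and put $B=2-2\gamma-\gamma^2>0$. Expansion gives
\begin{align*}
\bigl(3-(1+\gamma)^2F\bigr)\prod_{i\ne j}(p_i+\gamma p_j)
={}&B\gamma^3\bigl([420]-2[330]\bigr)+B\gamma^2(1+\gamma^2)\bigl([411]-3[222]\bigr)\\
&+\gamma^2(1-2\gamma)(1+\gamma)^2\bigl([330]-3[222]\bigr)\\
&+\gamma\bigl((1-\gamma)^2+2\gamma^4\bigr)\bigl([321]-6[222]\bigr),
\end{align*}
where the product is over ordered pairs. Each term is nonnegative by the inequality of arithmetic and geometric means. Thus $F\le3\delta_3$.

\step{Part (i), four or more transmitters}
Now $\gamma\le1/3$ and $t\le1/4$. We show that all the powers are equal. Define
\begin{gather*}
\varphi(y)=\prod_{j=1}^n\frac{y}{y+\gamma p_j},\qquad G(y)=\sum_{j=1}^n\frac{\gamma\varphi(p_j)}{p_j+\gamma y},\\
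\theta_j(y)=\frac{\gamma p_j}{y+\gamma p_j},\qquad \Theta(y)=\sum_{j=1}^n\theta_j(y)=\frac{y\varphi'(y)}{\varphi(y)}.
\end{gather*}
We have $P_k=(1+\gamma)\varphi(p_k)$, and the condition $\partial F/\partial p_k=0$ reads
\begin{equation}\label{eq:stat}
\varphi'(p_k)=G(p_k).
\end{equation}
By~(\ref{eq:stat}) and~(\ref{eq:del}),
\[
\Theta(p_k)=t+\frac{\gamma p_k}{P_k}\sum_{j\ne k}\frac{P_j}{p_j+\gamma p_k}\le t+1\le\frac54 .
\]
Adding a transmitter of power $y$ changes $F$ by $\varphi(y)-(1+\gamma)yG(y)$, which cannot be positive. Taking $y=p_k$ and using~(\ref{eq:stat}) gives $\Theta(p_k)\ge1/(1+\gamma)$.

Let $p_-$ and $p_+$ be the smallest and largest powers, and let $r=p_+/p_-$. For every $j$,
\[
\frac{\theta_j(p_-)}{\theta_j(p_+)}=\frac{p_++\gamma p_j}{p_-+\gamma p_j}\ge\frac{r(1+\gamma)}{1+\gamma r}.
\]
The two bounds on $\Theta$ give $r/(1+\gamma r)\le5/4$. Hence $\gamma r/(1+\gamma r)\le5/12$, and in particular $\gamma r<1$.

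For $y\in[p_-,p_+]$, put $u=\gamma p_+/y$ and $v=\gamma y/p_-$. The function $\Theta$ is decreasing, and $y\theta_j'=-\theta_j(1-\theta_j)$. Therefore
\[
y\frac{\mathrm d}{\mathrm dy}\ln\frac{\varphi'}{G}
=\Theta-2+\frac{\sum_j\theta_j^2}{\sum_j\theta_j}-\frac{yG'}{G}
\le-\frac34+\frac{u}{1+u}+\frac{v}{1+v}.
\]
The last two terms sum to $1-(1-uv)/(1+u+v+uv)$. The product $uv=\gamma^2r<1$ is fixed, and $u+v\le\gamma+\gamma r$. Their sum is thus at most $t+\gamma r/(1+\gamma r)\le2/3$. It follows that $\varphi'/G$ is strictly decreasing on $[p_-,p_+]$. By~(\ref{eq:stat}) it equals one at both ends, so $p_-=p_+$ and $F=n\delta_n$.

\step{Part (ii)}
Let $o\in S'$ be a strongest member of $S$, and put $A=(S\setminus S')\cup\{o\}$. Write $\widehat P_i$ for the success probability without noise. For $i\in A$, the inequality $p_i\le p_o$ gives
\[
P_i(S)=\widehat P_i(A)\,e^{-\gamma\eta/p_i}\prod_{j\in S'\setminus\{o\}}\frac1{1+\gamma p_j/p_i}\le\widehat P_i(A)\,P_o(S').
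\]
By (i), these terms sum to at most $C\,P_o(S')$. For $i\in S'\setminus\{o\}$ we have $P_i(S)\le P_i(S')$. Since $C\ge1$, the claim follows.

\step{Part (iii), a change of variables}
Normalize $p_0=1$. Write $P_i=P_i(S)$, $s_0=P_0(S\cup\{0\})$ and $W=\{i\in S:p_i<1\}$. Then
\[
F(S\cup\{0\})=s_0+\sum_{i\in S}P_i\frac{p_i}{p_i+\gamma}.
\]
Since $R\ge1+\gamma$, we have $1-Rp_i/(p_i+\gamma)\le\gamma(1-p_i)/(p_i+\gamma)$, and the right side is nonpositive outside $W$. It therefore suffices to prove
\[
Z:=\sum_{i\in W}\frac{P_i}{s_0}\cdot\frac{\gamma(1-p_i)}{p_i+\gamma}\le R .
\]
For $i\in W$, define
\[
y_i=\frac{p_i}{1-p_i},\qquad \pi_i=\frac{1-p_i}{1+\gamma p_i}\in(0,1),\qquad Y_i=\prod_{j\in W\setminus\{i\}}\frac1{1+\gamma\pi_jy_j/y_i}.
\]
For $i,j\in W$ we have $(1+\gamma p_j/p_i)/(1+\gamma p_j)=1+\gamma\pi_jy_j/y_i$. Hence
\[
\frac{P_i}{s_0}=e^{-\gamma\eta(1/p_i-1)}(1+\gamma p_i)\prod_{j\in S\setminus\{i\}}\frac{1+\gamma p_j}{1+\gamma p_j/p_i}\le(1+\gamma p_i)Y_i ,
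\]
because the omitted factors are at most one. Consequently
\begin{equation}\label{eq:Z}
Z\le\sum_{i\in W}\omega(p_i)\pi_iY_i,\qquad \omega(p)=\frac{\gamma(1+\gamma p)^2}{p+\gamma}.
\end{equation}

\step{Part (iii), the case $\gamma\le1$}
Consider an auxiliary noiseless receiver at which each $j\in W$ has mean power $y_j$ and is active independently with probability $\pi_j$. Given that $i$ is active, it is decoded with probability
\[
\prod_{j\in W\setminus\{i\}}\left(1-\pi_j+\frac{\pi_j}{1+\gamma y_j/y_i}\right)\ge Y_i ,
\]
by convexity of $z\mapsto1/(1+z)$. Applying (i) to each active set gives $\sum_i\pi_iY_i\le C$.

The function $\omega$ is the square of an affine function divided by a positive affine function, so it is convex on $[0,1]$. Its endpoint values are $1$ and $\gamma(1+\gamma)$. Also $\gamma C\le1$, since $\gamma k\delta_k\le k\gamma/(1+(k-1)\gamma)\le1$. By~(\ref{eq:Z}), $Z\le\max\{C,\gamma(1+\gamma)C\}\le R$.

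\step{Part (iii), the case $\gamma\ge1$}
Number the members of $W$ so that $y_1\ge y_2\ge\cdots$. Then $Y_i\le\prod_{j<i}(1+\gamma\pi_j)^{-1}$. We have $1+\gamma\pi_i=(1+\gamma)/(1+\gamma p_i)$, and $1+\gamma p_i\le p_i+\gamma$ because $(\gamma-1)(1-p_i)\ge0$. Thus $\omega(p_i)\le(1+\gamma)\gamma/(1+\gamma\pi_i)$, and the sum in~(\ref{eq:Z}) telescopes:
\[
Z\le(1+\gamma)\sum_{i\in W}\frac{\gamma\pi_i}{1+\gamma\pi_i}\prod_{j<i}\frac1{1+\gamma\pi_j}
=(1+\gamma)\left(1-\prod_{j\in W}\frac1{1+\gamma\pi_j}\right)\le R .
\]

\section{Proof of Theorem~\ref{thm:control}}
\label{app:control}

\step{The optimal throughput}
Fix a policy, and let $x$ be the expected fraction of the first $N$ slots in which the relay transmits. Each decision to transmit is independent of the users' activity and of the fading in that slot. The expected number of deliveries per slot is therefore $(1-x)d+xm$. Departures from the queue cannot exceed admissions, so $xs\le(1-x)a+xb$. This means $x\le x_F$. By linearity in $x$, the throughput is at most $\max\{d,T_F\}$. Refusing all packets attains $d$, and the original protocol attains $T_F$. This proves (i).

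\step{Upper bound}
Applying Theorem~\ref{thm:dest}(iii) to each value of $U$ gives $m\ge d/R$. Hence $T_F\ge\min\{d,m\}\ge d/R$, and $T_{\rm opt}\le R\,T_F$.

\step{Extremal networks}
Take $k\ge2$ users with $q_i=p_i=p'_i=c_i=1$. Let $\eta=0$, $p_0=\beta>1$ and $\rho=e^{-\gamma\eta'}\in(0,1]$. Then
\begin{gather*}
d=k\delta_k,\qquad s=(1+\gamma/\beta)^{-k},\qquad m=s+\frac d{1+\gamma\beta},\\
a=\rho d(1-\delta_k),\qquad b=\rho d\left(1-\frac{\delta_k}{1+\gamma\beta}\right).
\end{gather*}
Suppose that $b>s$ at $\rho=1$. Let $\rho$ increase to the value at which $b=s$. The networks along the way are stable, and $a$ has a positive limit. By~(\ref{eq:T}),
\begin{equation}\label{eq:limit}
\frac d{T_F}\to\frac dm,\qquad \frac{T_H}{T_F}\to\frac{d/m+a/b}{1+a/b}.
\end{equation}
We use two choices of the remaining parameters.

\emph{Family 1.} Fix $k$ with $k\delta_k>1$ and let $\beta\to\infty$. Then $s,m\to1$ and $a/b\to1-\delta_k$. At $\rho=1$ we have $b\to k\delta_k>1$, so the supposition holds for large $\beta$. The two limits in~(\ref{eq:limit}) tend to $k\delta_k$ and to $(1+(k-1)\delta_k)/(2-\delta_k)$.

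\emph{Family 2.} Let $\beta\downarrow1$ and then $k\to\infty$. At $\beta=1$ we have $s=d/(k(1+\gamma))$, so the supposition holds for large $k$ and $\beta$ close enough to one. At $\beta=1$ we also have $d/m=k(1+\gamma)/(k+1)$, and $a/b\to1$ as $k\to\infty$. The two limits tend to $1+\gamma$ and to $1+\gamma/2$.

Family 2 shows that the supremum of $T_{\rm opt}/T_F$ is at least $1+\gamma$. When $C>1$, Family 1 shows that it is at least $C$. This proves (ii).

\section{Proof of Theorem~\ref{thm:sym}}
\label{app:sym}
Let $1+\Lambda$ denote the right side of~(\ref{eq:Ls}). A term of the inner maximum exceeds one only if $k\delta_k>1$. Hence Families 1 and 2 of Appendix~\ref{app:control} give $L_s\ge1+\Lambda$. We now prove the reverse inequality.

\step{Reduction to a fixed number of active users}
If $m\ge d$, then $T_H\le T_F$ by~(\ref{eq:diff}). If $m<d$, then~(\ref{eq:diff}), $s>b$ and $T_F\ge m$ give
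\begin{equation}\label{eq:ratio}
\frac{T_H}{T_F}\le1+\left(\frac dm-1\right)\frac b{a+b}.
\end{equation}
Normalize the users' powers at the destination to one, and put $u=1/p_0$ and $z=\gamma\eta$. Suppose that $k$ users are active. With the relay silent, each succeeds with probability $\varepsilon_k=e^{-z}\delta_k$ at the destination and $\rho\delta_k$ at the relay, where $\rho=e^{-\gamma\eta'/p'_1}$. The ratio $F(U\cup\{0\})/F(U)$ equals
\[
h_k(u,z)=\frac u{u+\gamma}+\frac{e^{-zu}(1+\gamma u)^{-k}}{k\varepsilon_k}.
\]
We claim that
\begin{equation}\label{eq:claim}
h_k(u,z)\ge f(\varepsilon_k),\qquad\text{where } f(\varepsilon)=\frac1{1+\Lambda(2-\varepsilon)}.
\end{equation}

Assume the claim for the moment. Let $\nu_k$ be the probability distribution on $k\ge1$ proportional to $\Pr(|U|=k)\,k\delta_k$, and let $\bar\varepsilon=\sum_k\nu_k\varepsilon_k$. We discard the contribution of $U=\emptyset$ to $m$ and use the convexity of $f$ on $[0,1]$ to get
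\[
\frac md\ge\sum_k\nu_kh_k(u,z)\ge f(\bar\varepsilon).
\]
Thus $d/m-1\le\Lambda(2-\bar\varepsilon)$. A silent relay decodes $H=\rho\sum_k\Pr(|U|=k)\,k\delta_k$ packets on average. We have $a=H(1-\bar\varepsilon)$ and $b\le H$, so $b/(a+b)\le1/(2-\bar\varepsilon)$. Now~(\ref{eq:ratio}) gives $T_H/T_F\le1+\Lambda$, as required.

\step{Proof of the claim for $u\ge1$}
Write $\varepsilon=\varepsilon_k$ and $v=2/(2-\varepsilon)\in(1,2]$. Since $\Lambda\ge\gamma/2$, we have $f(\varepsilon)\le v/(v+\gamma)$. This settles the case $u\ge v$, so assume $1\le u<v$.

Bernoulli's inequality $1+\gamma u\le(1+\gamma)^u$ shows that the second term of $h_k$ is at least $\varepsilon^{u-1}/(k(1+\gamma u))$. It suffices to show that
\begin{equation}\label{eq:need}
k(1+\gamma u)\left(\frac v{v+\gamma}-\frac u{u+\gamma}\right)\le\varepsilon^{u-1}.
\end{equation}
The difference in parentheses is at most $\gamma(v-u)/(1+\gamma)^2$, and $1+\gamma u\le u(1+\gamma)$. The left side of~(\ref{eq:need}) is therefore at most
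\[
kt\,u(v-u)\le kt(v-1)=\frac{kt\varepsilon}{2-\varepsilon}\le\frac1{2-\varepsilon}.
\]
Here we used $(u-1)(u+1-v)\ge0$ and $kt\varepsilon\le k\gamma(1+\gamma)^{-k}\le1$. On the other side, $u-1<v-1\le\varepsilon$ gives $\varepsilon^{u-1}\ge\varepsilon^\varepsilon$. Bernoulli's inequality for the exponent $\varepsilon\le1$ gives $(1/\varepsilon)^\varepsilon\le1+\varepsilon(1/\varepsilon-1)=2-\varepsilon$. This proves~(\ref{eq:need}).

\step{Proof of the claim for $u<1$}
Here $h_k(u,z)$ increases with $z$, while $f(\varepsilon_k)$ decreases with $z$. We may therefore take $z=0$. The derivative of $h_k(u,0)$ in $u$ has the sign of
\[
\psi(u)=\delta_k^{1/2}(1+\gamma u)^{(k+1)/2}-(u+\gamma).
\]
The function $\psi$ is convex and $\psi(1)=0$. If $\psi(u_0)\le0$ for some $u_0<1$, then $\psi\le0$ on $[u_0,1]$. Hence $h_k(\cdot,0)$ attains its minimum over $[0,1]$ at an endpoint. The endpoint $u=1$ was treated above. At the other endpoint, $h_k(0,0)=1/(k\delta_k)$. The inequality $1/(k\delta_k)\ge f(\delta_k)$ is equivalent to $1+\Lambda\ge(1+(k-1)\delta_k)/(2-\delta_k)$, which holds by the definition of $\Lambda$. This proves~(\ref{eq:claim}) and part (i).

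\step{Part (ii)}
Each term of the inner maximum in~(\ref{eq:Ls}) is nonincreasing in $\gamma$. At $\gamma=1/2$, the $k$-th term is at most $5/4$ if and only if $4k+1\le6(3/2)^{k-1}$. This holds for $k=1,2$, and then for all $k$ by induction. Hence $L_s=1+\gamma/2$ for $\gamma\ge1/2$. For $\gamma<1/2$, the term with $k=2$ is $(2+\gamma)/(1+2\gamma)>5/4$.

\section{Proof of Theorem~\ref{thm:asym}}
\label{app:asym}
Part (i) follows from $T_H\le\max\{d,T_F\}$ and Theorem~\ref{thm:control}.

Both constructions below use perfect cancellation and a relay that always decodes one distinguished user and never decodes the others. This is the limit as $\zeta\to0$ of the networks in which $\eta'=\zeta$, the distinguished user has $p'_i=1$, and the others have $p'_i=\zeta^2$. The averages~(\ref{eq:five}) converge in this limit, and $b<s$ is an open condition. Every stable limiting network therefore gives a lower bound on $L$.

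\step{Small thresholds}
Let $k=\lceil1/\gamma\rceil$ and $K=\gamma^{-1/2}$. At the destination, take $k$ users of power one, a distinguished user of power $K$, $p_0=\beta$ and $\eta=0$. All users transmit in every slot. With $D=(1+\gamma/K)^{-k}$,
\begin{gather*}
0<a=1-D\le\frac{k\gamma}K\le(1+\gamma)\sqrt\gamma,\qquad d\ge\frac{k\delta_k}{1+\gamma K}=\frac C{1+\sqrt\gamma},\\
b=1-\frac D{1+\gamma\beta/K},\qquad s=(1+\gamma/\beta)^{-k}(1+\gamma K/\beta)^{-1}.
\end{gather*}
As $\beta\to\infty$, we have $\beta(1-b)\to DK/\gamma$ and $\beta(1-s)\to\gamma(k+K)$. For small $\gamma$ the first limit is the larger, so the network is stable for all large $\beta$. Moreover, $b,s,m\to1$, while $a$ and $d$ stay fixed. Thus $T_F\to1$ and $T_H\to(d+a)/(1+a)$. It follows that $L\ge d/(1+a)\ge(1-O(\sqrt\gamma))C$.

\step{Large thresholds}
Let $\gamma$ be large and put $\epsilon=\sqrt{(\ln\gamma)/\gamma}$. Take two users, of which user 2 is distinguished, and set
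\[
p_0=1,\qquad p_1=\frac1{1-2\epsilon},\qquad p_2=\gamma,\qquad \eta=q_1=\epsilon .
\]
When the relay is silent, a transmission by user 2 reaches the destination with probability
\[
D=e^{-\epsilon}\left(1-\epsilon+\frac{\epsilon}{1+p_1}\right)\in[1-2\epsilon,1).
\]
When the relay transmits, this probability is $D/2$. Hence
\[
0<a=q_2(1-D)\le2\epsilon q_2,\qquad b=q_2(1-D/2)\ge q_2/2,\qquad s\le e^{-\gamma\epsilon}.
\]
As $q_2$ grows, $b$ increases from zero and $s$ decreases. They meet at some $q_2^*\le2e^{-\gamma\epsilon}\le1/2$, and the network is stable for $q_2<q_2^*$. As $q_2\uparrow q_2^*$, we get
\[
T_F\to m,\qquad T_H\to\frac{bd+am}{a+b}\ge\frac d{1+4\epsilon},
\]
where all quantities are now evaluated at $q_2^*$.

Let $d_1$ be the contribution of user 1 to $d$. Since $e^{2\gamma\epsilon^2}=\gamma^2$,
\[
d_1\ge\epsilon(1-q_2^*)e^{-\gamma\epsilon(1-2\epsilon)}\ge\tfrac12\epsilon\gamma^2e^{-\gamma\epsilon}.
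\]
Also
\[
m=\frac{d_1p_1}{p_1+\gamma}+\frac{q_2^*D}2+s\le\frac{d_1p_1}\gamma+2e^{-\gamma\epsilon}.
\]
Therefore $m/d\le m/d_1\le p_1/\gamma+4/(\epsilon\gamma^2)=(1+O(\epsilon))/\gamma$. This gives $L\ge\gamma(1-O(\epsilon))$, as claimed.

The asymptotic equivalences in (ii) and (iii) follow from these lower bounds and $L\le R$.

\section{Proof of Theorem~\ref{thm:tuned}}
\label{app:tuned}
Put $\tau=\max\{1,2t\}$. At least one of $C$ and $\tau$ equals one, so $M=C\tau$. Let user 1 be a strongest user, and put $D=e^{-\gamma\eta/p_1}$ and $\beta=p_0/p_1\ge1$.

\step{A single-user lower bound}
We first show that
\begin{equation}\label{eq:single}
T_F^*\ge D/\tau .
\end{equation}
Let only user 1 transmit, with probability $y$. The algebraic identity~(\ref{eq:two}) holds for every $\gamma$, and it gives
\[
\sigma:=\frac{\gamma\beta}{1+\gamma\beta}+\frac\gamma{\beta+\gamma}=1+\frac{\gamma^2-1}{1+\gamma^2+\gamma(\beta+1/\beta)}\le\tau .
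\]
Since $p_0\ge p_1$, we have $s\ge D(1-y\gamma/(\beta+\gamma))$. For every stable $y$, with $x=x_F(y)$, it follows that
\begin{equation}\label{eq:saddle}
\frac{T_F}D\ge x+y-\sigma xy\ge\frac1\tau-\tau\left(x-\frac1\tau\right)\left(y-\frac1\tau\right).
\end{equation}
If all $y<1/\tau$ are stable, then letting $y\uparrow1/\tau$ proves~(\ref{eq:single}). This case includes $\eta=0$, since then $s-b\ge1-\sigma y$.

Otherwise $\eta>0$, so $a>0$ for $y>0$, and there is a first $y^*\in(0,1/\tau)$ at which $b=s$. On $(0,y^*)$ the function $x_F$ is continuous, with limits $0$ and $1$ at the two ends. It therefore takes or approaches the value $1/\tau$, and~(\ref{eq:saddle}) again proves~(\ref{eq:single}).

\step{Upper bound}
Fix $\mathbf q$. Applying Theorem~\ref{thm:dest}(ii) with a singleton $S'$ gives $F(U)\le CD$ for every $U$. If $T_H(\mathbf q)\le d(\mathbf q)$, then~(\ref{eq:single}) gives $T_H(\mathbf q)\le CD\le M\,T_F^*$.

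Suppose now that $T_H(\mathbf q)>d(\mathbf q)$. Then $a(\mathbf q)>0$ and $d(\mathbf q)<T_H(\mathbf q)\le m(\mathbf q)$. If $\mathbf q$ is stable under full duplex, then $T_H(\mathbf q)\le T_F(\mathbf q)$ by~(\ref{eq:diff}).

If $\mathbf q$ is not stable, consider the vectors $\xi\mathbf q$. At $\xi=0$ we have $b=0<s$, so there is a first $\xi^*\in(0,1]$ at which $b=s$. Every active set that has positive probability under $\mathbf q$ also has positive probability under $\xi^*\mathbf q$, so $a(\xi^*\mathbf q)>0$. Thus $x_F\to1$ as $\xi\uparrow\xi^*$, and $T_F^*\ge m(\xi^*\mathbf q)$.

An active set $U'$ for $\xi^*\mathbf q$ is obtained by keeping each member of $U$ independently with probability $\xi^*$. The relay is a strongest member of $U\cup\{0\}$, so Theorem~\ref{thm:dest}(ii) gives $F(U\cup\{0\})\le C\,F(U'\cup\{0\})$. Taking expectations,
\[
T_H(\mathbf q)\le m(\mathbf q)\le C\,m(\xi^*\mathbf q)\le C\,T_F^* .
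\]
In all cases $T_H(\mathbf q)\le M\,T_F^*$.

\step{Tightness for $\gamma\ge1$}
Take one user with access probability $y$, and let $p_0=p_1$, $\eta'=0$, $c_1=1$ and $\eta>0$. Then $b=y(1-D(1-t))\ge yt$ and $s=D(1-yt)\le1-yt$. Stability therefore forces $y<1/(2t)$. Every transmitted packet is either delivered or stored, so $T_F=y$ and $T_F^*\le1/(2t)$. At $y=1$ and as $\eta\to0$, we have $a\to0$, $s\to1-t$ and $d\to1$, so $T_H\to1$. The supremum of $T_H^*/T_F^*$ is thus at least $2t=M$.

\step{Tightness for $\gamma<1$}
Take $n=\lceil1/\gamma\rceil-1\ge1$ users, with all mean powers at both receivers equal to one, $\eta'=0$ and $c_i=1$. Let $\eta\to\infty$, so that $D\to0$. At $\mathbf q=(1,\dots,1)$ we have $m=CD$, $s\le D$ and $a\to n\delta_n>0$. Hence $x_H\to1$ and $T_H^*\ge(1-o(1))CD$.

For every stable $\mathbf q$,
\[
\delta_n(1-D)\sum_iq_i\le b<s\le D ,
\]
so $\sum_iq_i=O(D)$ uniformly. Since $m\le d+s$, we have $T_F\le d+s\le D\sum_iq_i+D$. Thus $T_F^*\le(1+o(1))D$, and the supremum of $T_H^*/T_F^*$ is at least $C=M$.

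Finally, $C>1$ for $\gamma<1$ and $2t>1$ for $\gamma>1$. Hence $M=1$ exactly when $\gamma=1$.

\begin{thebibliography}{11}
\bibitem{ITW} N.~Pappas, A.~Ephremides, and A.~Traganitis, ``Relay-assisted multiple access with multi-packet reception capability and simultaneous transmission and reception,'' in \emph{Proc. IEEE Information Theory Workshop}, 2011. arXiv:1105.0452.

\bibitem{PKET} N.~Pappas, M.~Kountouris, A.~Ephremides, and A.~Traganitis, ``Relay-assisted multiple access with full-duplex multi-packet reception,'' \emph{IEEE Trans. Wireless Commun.}, vol.~14, 2015. arXiv:1310.2773.

\bibitem{APYA} I.~Avgouleas, N.~Pappas, D.~Yuan, and V.~Angelakis, ``Probabilistic cooperation of a full-duplex relay in random access networks,'' arXiv:1607.02179, 2016.

\bibitem{RWW} T.~Riihonen, S.~Werner, and R.~Wichman, ``Hybrid full-duplex/half-duplex relaying with transmit power adaptation,'' \emph{IEEE Trans. Wireless Commun.}, vol.~10, no.~9, pp.~3074--3085, 2011.

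\bibitem{SGE} N.~Shende, O.~Gurbuz, and E.~Erkip, ``Half-duplex or full-duplex relaying: A capacity analysis under self-interference,'' in \emph{Proc. CISS}, 2013. arXiv:1303.0088.

\bibitem{Munari} A.~Munari et al., ``On the stability of a full-duplex Aloha network,'' arXiv:1607.04428, 2016.

\bibitem{ZS} N.~Zlatanov and R.~Schober, ``Buffer-aided half-duplex relaying can outperform ideal full-duplex relaying,'' \emph{IEEE Commun. Lett.}, vol.~17, 2013.

\bibitem{ZZ} A.~Zanella and M.~Zorzi, ``Theoretical analysis of the capture probability in wireless systems with multiple packet reception capabilities,'' \emph{IEEE Trans. Commun.}, vol.~60, 2012.

\bibitem{LD} Y.~Li and L.~Dai, ``Maximum sum rate of slotted Aloha with capture,'' \emph{IEEE Trans. Commun.}, vol.~64, 2016.

\bibitem{LKZ} R.~O. LaMaire, A.~Krishna, and M.~Zorzi, ``On the randomization of transmitter power levels to increase throughput in multiple access radio systems,'' \emph{Wireless Networks}, vol.~4, 1998.

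\bibitem{LE} J.~Luo and A.~Ephremides, ``Power levels and packet lengths in random multiple access with multiple-packet reception capability,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, 2006.
\end{thebibliography}

\end{document}
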